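# FELINO: FEderated Learning with Interrupted NOdes in Near-Minimax Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server that polls clients on its own clock receives whatever work they have finished. Reweighting makes this partial work unbiased when the time spent on a sample is independent of its gradient, but not in general. We drop the independence assumption and determine the minimax wall-clock time of polled federated learning, up to logarithmic factors, for smooth non-convex and for smooth convex objectives. Data and speeds are arbitrarily heterogeneous. The duration of a stochastic gradient may depend in an unknown way on its value and on the model, and only its $q$-th moment is bounded. The lower bound holds for all randomized algorithms. It is attained by FELINO, which interrupts computations at geometrically spaced deadlines and lets the slow time scales cancel the bias of the fast ones. If $B$ is the usual critical batch size, then adding equally fast clients stops helping at $B^{1-1/q}$ clients. In particular, a bound on the mean duration guarantees no parallel speed-up.

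## 1. Introduction

Federated learning trains one model on data that stay with $n$ clients [2]. Clients run at very different speeds, so a server that waits for them is slow. QuAFL [3] and FAVANO [1] remove the waiting. At each tick of its clock, the server polls $s$ random clients and takes what they have computed since their previous contact. Such partial work over-represents fast clients. Leconte, Nguyen and Moulines [1] correct this with a weight based on the number of finished steps. They also argue that guarantees should be stated in units of time and should not involve a maximum delay.

Their correction assumes that the number of finished steps is independent of the gradients. This fails when the duration depends on the sample, as it does for sequences or rollouts of varying length. An interruption then tends to discard the slow samples, and the bias in favor of speed reappears inside every client. We ask how long training must take when clients are interrupted, durations are unbounded, and the finished work is not a fair sample of the data.

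**Contributions.**

- We determine the minimax time up to logarithmic factors, for every $n\ge2$, every $s$, every profile of speeds and every moment order $q\ge1$ (Theorem 2). One formula covers the non-convex and convex cases. No bound on gradient dissimilarity is assumed.
- We isolate the price of the dependence between duration and gradient. It consists of two terms, which disappear under independence. A further cube-root term, caused jointly by polling and noise, remains even for deterministic durations.
- We give an algorithm, FELINO, that attains the bound without knowing the laws of the durations.

FELINO estimates the gradient by a telescoping sum over time scales. Short scales use recent models, the few clients that are polled twice in quick succession, and the samples that finish early. Long scales use older models, more clients and more patient deadlines. Each scale is biased. However, its bias enters with opposite signs at two randomly drawn past iterates, so it cancels along the trajectory.

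## 2. Related Works

Normalizing by the number of local steps goes back to FedNova [4], and [1] extends it to random interruptions. The bias of an average taken under a time budget is classical in simulation [5]. Data-dependent delays have been studied for asynchronous SGD with momentum [6], and sample-dependent costs for sequential SGD [7]. We know of no minimax wall-clock result for durations that are correlated with gradients.

Optimal time complexities were introduced by Tyurin and Richtárik [8], and [9] treats the heterogeneous convex case. Asynchronous methods for this framework appear in [10, 11]. There, workers can be reached at any moment and their speeds do not depend on the sample. The heterogeneous lower bounds quoted in Table 1 require only the average loss to be $L$-smooth. Like [1], we require this of every local loss, so our upper bounds can be smaller.

Glasgow and Wootters [12] study convex finite sums in which a random machine returns a gradient computed at its previous contact. They obtain a square-root dependence on the number of machines and explain it by quickly repeated contacts. Our term $\sqrt n/s$ has the same origin.

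Several of our tools are borrowed. Telescoping over scales comes from multilevel Monte Carlo [13] and nested variance reduction [14]. We use normalized steps as in [15] and gradient extrapolation as in [16]. Mixtures of proximal terms at several lags, with an extrapolation for each lag, are due to Zhang and Jaillet [17]. The lower bound uses randomly rotated chains [18, 19], links hidden in rare samples [20, 21], and the division of odd and even links between machines [22]. What we add is the cancellation of an unknown interruption bias by random snapshots, and a count of the round trips that can carry a slow, informative sample to the server.

## 3. Algorithm

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. At each round $t=1,2,\dots$, a set $\mathcal S_t$ of $s$ clients is drawn uniformly and independently of the past. These clients send a message to the server, which then answers them. There is no other communication.

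Each client has a processor that delivers one unit of work per round. It can launch a *job* at any point $x$. The job has a result $g\in\mathbb R^d$ and a duration $\theta>0$, and the pair $(g,\theta)$ is drawn afresh from an unknown law $P_i(x,\cdot)$. The client sees $g$ once the job has received $\theta$ units of work. Until then it sees only that the job is unfinished. It may pause, resume or abandon jobs, and share its processor among finitely many of them. All other computation is free. An *algorithm* is any randomized rule for choosing jobs, messages and the final output of the server.

Reweighting does not suffice in this model. Suppose that a client runs up to $K$ jobs at a fixed point until an independent deadline $\theta_0$, and finishes $E$ of them. The event $\{E=k\}$ is invariant under permutations of the first $k$ jobs. Hence the average of the finished results (zero if $E=0$), divided by $\mathbf P(E>0)$ as in [1], has mean $\mathbb E[g\mid\theta\le\theta_0]$ rather than $\mathbb E g$.

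**Levels.** A *run* of FELINO has $T=2^J$ steps. For $j=1,\dots,J$, put $a_j=2^j$. Block $m$ of level $j$ consists of steps $(m-1)a_j+1,\dots,ma_j$, so step $t$ lies in block $m_j(t)=\lceil t/a_j\rceil$. Client $i$ has a duration bound $\tau_i$ and an *entry scale* $b_i\in[4,T]$, which is a power of two. Level $j$ is served by the clients in $I_j=\{i:b_i\le a_j\}$. A client gives a share $1/\Lambda$ of its processor to each level, where $\Lambda\ge J$. We set $\omega=200\Lambda^2$.

**Requests.** A *request* is a formal combination $\nu=\sum_l c_l[x_l]$ of at most four points, with $|c_l|\le2$. For a vector field $G$, write $G(\nu)=\sum_l c_lG(x_l)$.

To serve $\nu$ at level $j$, client $i$ runs jobs one after another and abandons any job still unfinished after $a_j/\omega$ units of work. It stops when it has $\lceil a_j/(\omega\tau_i)\rceil$ results at each point $x_l$. Its answer $Y_i$ is the combination of the sample means with coefficients $c_l$.

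The server *posts* a level-$j$ request for $a_j$ consecutive rounds. Clients of $I_j$ that are polled in the first quarter receive it. Those that are polled again in the last quarter return their answers. An answer that is not ready counts as zero. Let $X_i$ indicate that both polls occur. The server forms

$$\widehat G_j(\nu)=\frac1{np_j}\sum_{i\in I_j}X_iY_i,\qquad p_j=\big(1-(1-s/n)^{a_j/4}\big)^2. \tag{1}$$

**Snapshots.** The server maintains iterates $y_t$, and also $z_t$ in the convex case. At the end of block $m$ of level $j$, it draws a fresh uniform step $U$ in that block and sets $(y^j_m,z^j_m)=(y_U,z_U)$. For $m\le0$, set $(y^j_m,z^j_m)=(y_0,0)$. Define

$$\mu^j_m=2[y^j_{m-2}]-[y^j_{m-4}],\qquad \nu^j_m=\mu^j_m-\mu^{j+1}_{\lceil m/2\rceil}\quad(j<J).$$

The request $\nu^j_m$ is known at the end of block $m-2$ of level $j$. It is posted during block $m-1$ and used during block $m$. For $m\le2$ it vanishes, and we set its estimate to zero.

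> **Algorithm 1: one run of FELINO from $y_0$.**
>
> 1. Post $[y_0]$ at level $J$ for $T$ preliminary rounds. Form $\widehat G_J(y_0)$ by (1), with $p_J$ replaced by $1$.
> 2. For $t=1,\dots,T$, post requests and draw snapshots as above, and compute
> $$g_t=\widehat G_J(y_0)+\sum_{j<J}\widehat G_j\big(\nu^j_{m_j(t)}\big).$$
> *Non-convex update:* $y_t=y_{t-1}-\eta g_t/\|g_t\|$, with $0/0=0$.
>
>    *Convex update:* with $w_j=T/(2Ja_j)$,
> $$z_t=\arg\min_{\|z\|\le R}\ \langle g_t,z\rangle+\frac\lambda2\sum_{j=1}^Jw_j\big\|z-z^j_{m_j(t)-1}\big\|^2,\qquad y_t=\frac{z_t+\sum_jw_j\,y^j_{m_j(t)-1}}{1+\sum_jw_j}.$$
> 3. Return $\hat y$, drawn uniformly from $y_0,\dots,y_{T-1}$ (non-convex) or from $y_1,\dots,y_T$ (convex).

FELINO starts at $0$. It makes one run in the non-convex case. In the convex case it makes $2\Lambda$ runs, each started from the previous output. With reservoir sampling for the snapshots, every message and every memory holds $O(\Lambda)$ vectors.

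## 4. Analysis

**Assumptions and notations.** The letters $c,C$ denote positive universal constants, which may change from line to line. For all $i$ and $x$, with $(g,\theta)\sim P_i(x,\cdot)$, we assume the following.

**A1.** $\nabla f_i$ is $L$-Lipschitz.

**A2.** $\mathbb E g=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

**A3.** $\mathbb E\theta^q\le\tau_i^q$, where $1\le q<\infty$.

Write $f_*=\inf f$. We consider two cases.

**A4 (non-convex).** $f(0)-f_*\le\Delta$. An $\epsilon$-solution is a point with $\|\nabla f(x)\|\le\epsilon$. We set
$$r=1,\qquad N=L\Delta/\epsilon^2,\qquad M=\sigma^2/\epsilon^2.$$

**A4′ (convex).** Every $f_i$ is convex, and $f$ has a minimizer $x_*$ with $\|x_*\|\le R$. An $\epsilon$-solution is a point with $f(x)-f_*\le\epsilon$. We set
$$r=2,\qquad N=\sqrt{LR^2/\epsilon},\qquad M=\sigma^2R^2/\epsilon^2.$$

In both cases put $B=M/N^{r-1}$. An optimal sequential method takes about $N$ steps with batches of size about $1+B$. Power means are written $\bar\tau_\alpha=(\frac1n\sum_i\tau_i^\alpha)^{1/\alpha}$, with $\bar\tau_\infty=\max_i\tau_i$, and $\bar b_\alpha$ is defined in the same way.

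The *minimax time* $T^*$ is the infimum of the times at which, in every dimension, some algorithm outputs an $\epsilon$-solution with probability at least $3/4$ on every instance.

**Bounding the progress of one run.** In the *idealized process*, every answer is ready in time and all clients answer the preliminary request. Lemma 6 shows that the real process agrees with it with high probability. The bias and the noise of level $j$ are measured by

$$\beta_j=\frac{2\sigma}n\sum_{i\in I_j}\Big(\frac{\omega\tau_i}{a_j}\Big)^{q/2},\qquad V_j=\frac{\sigma^2}{n^2}\Big(1+\frac{n^2}{s^2a_j^2}\Big)\sum_{i\in I_j}\frac{\omega\tau_i}{a_j}.$$

Put
$$D=\bar b_r+\frac{\sqrt n}s,\qquad \mathcal E=\max_{j\le J}\Big(\frac{a_j}T\Big)^{r-1}(\beta_j^2+V_j).$$

**Lemma 1.** *Assume A1–A3 and $b_i\ge2\omega\tau_i$ for all $i$. In the idealized process:*

*(i) Under A4, with $y_0=0$,*
$$\mathbb E\|\nabla f(\hat y)\|\le\frac\Delta{\eta T}+CJ\big(L\eta D+\sqrt{\mathcal E}\big).$$

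*(ii) Under A4′, if $\|y_0\|\le R$ and $\lambda T^2\ge CLJ^2D^2$,*
$$\mathbb Ef(\hat y)-f_*\le\frac{f(y_0)-f_*}2+\frac{\lambda R^2}4+C\Big(R\sqrt{\mathcal E}+\frac{J^2\mathcal E}\lambda\Big).$$

In (ii), the squared bias of level $j$ is discounted by the factor $a_j/T$, exactly as the variance is. This holds although the bias is an unknown and possibly discontinuous function of the model.

**Convergence results.** Let $\alpha_q=rq/(q+r+1)$. Define a start-up time, a time per step, and their total:

$$\mathcal T_0=\frac ns+\bar\tau_\infty+\frac{\bar\tau_1M}n+\bar\tau_{q/2}M^{1/q},$$

$$\mathcal H=1+\frac{\sqrt n}s+\bar\tau_r+\frac{\bar\tau_{r/2}B}n+\Big(\frac{n\,\bar\tau_{r/4}B}{s^2}\Big)^{1/3}+\bar\tau_{\alpha_q}B^{1/q},$$

$$\mathcal T=\mathcal T_0+N\mathcal H.$$

**Theorem 2.** *Assume A1–A3 and either A4 or A4′, with positive parameters, $n\ge2$, $1\le s\le n$ and $N\ge8$. Then*

$$\frac{c\,\mathcal T}{\log^3(2n)}\ \le\ T^*\ \le\ C\,\mathcal T\log^6(n\mathcal T),$$

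*and FELINO attains the upper bound.*

*If the instances are further required to have $\theta$ independent of $g$, or to have $\theta\le\tau_i$ almost surely, then both bounds hold with the last terms of $\mathcal T_0$ and $\mathcal H$ deleted.*

The time $\mathcal T_0$ is the cost of estimating one gradient accurately. The maximum $\bar\tau_\infty$ appears only there, and it is not multiplied by $N$.

The terms of $\mathcal H$ are easiest to read when $\tau_i=\tau$. Within $h\le n/s$ rounds, about $s^2h^2/n$ clients are polled twice. Obtaining one fresh answer therefore costs $\sqrt n/s$. Each such client has had time for only $h/\tau$ jobs, so a fresh batch of size $B$ requires $s^2h^3/(n\tau)\ge B$. This is the cube-root term. Finally, a fraction $1/B$ of the samples can carry all the useful signal, and A3 allows those samples to last about $\tau B^{1/q}$.

**Corollary 3.** *If $s=n$ and $\tau_i=\tau\ge1$ for all $i$, then, up to logarithmic factors,*
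$$T^*\asymp\tau N\big(1+B^{1/q}+B/n\big).$$

This follows from $M\le NB$ and $(\tau B/n)^{1/3}\le1+\tau B/n$. For $B\ge1$, linear speed-up thus ends at $n\approx B^{1-1/q}$, whereas under independence it lasts until $n\approx B$. No number of clients reduces the time below order $\epsilon^{-2-2/q}$ in the non-convex case, or $\epsilon^{-1/2-3/(2q)}$ in the convex case.

The cancellation in Lemma 1(ii) is what achieves the convex rate. A single deadline that guarantees a bias of $\epsilon/R$ at every step would cost $\tau NM^{1/q}$, which is larger than $\tau NB^{1/q}$ by the factor $N^{1/q}$.

**Table 1.** Time to reach an $\epsilon$-solution, without constants and logarithms.

| Method | Setting | Units of time |
|---|---|---|
| FAVANO [1] | non-convex, polled, independent durations, bounded dissimilarity | bound contains $nN$ and a dissimilarity term of order $\epsilon^{-4}$ |
| (Accelerated) Malenia [8, 9] | both cases, clients always reachable, $\theta\le\tau_i$ | $N(\bar\tau_\infty+\bar\tau_1B/n)$ |
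| ADSAGA with acceleration [12] | convex, $s=1$, one exact gradient between polls | $n+n^{3/4}N$ |
| FELINO, and lower bound | both cases, polled, A1–A3 | $\mathcal T_0+N\mathcal H$ |

**Remark 4.** FELINO uses the parameters in the assumptions, including $q$ and the $\tau_i$. Unlike FAVANO, it lets a client continue a computation across polls and does not cap its local work. The lower bound is for high dimension and unrestricted heterogeneity. A small dissimilarity constant may allow faster methods.

## 5. Conclusion

We have determined, up to logarithms, how long a polling server needs to train a model from interrupted computations. If durations are independent of the gradients, bounds on their means govern the answer. Otherwise their tails also matter, and they limit the number of useful clients. Removing the logarithms and adapting to unknown $\tau_i$ and $q$ are left open.

## A. Proofs

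### A.1 Preliminaries

Fix a large universal constant $A\ge400$. In Sections A.1–A.3, the constants $C$ do not depend on $A$.

Let $\Lambda$ be the least positive integer with $2^\Lambda\ge2nA^2\Lambda^5\mathcal T$. Let $T$ be the least power of two that is at least $A^2\Lambda^5\mathcal T$, and put $h=T/(A\Lambda N)$. Then $\Lambda=O(\log(n\mathcal T))$, and

$$nT\le2^\Lambda,\qquad T\ge A\Lambda^4\mathcal T_0,\qquad h\ge A\Lambda^4\mathcal H. \tag{2}$$

Let $b_i$ be the least power of two that is at least

$$\min\Big\{T,\ h\Big(1+\sum_{\alpha\in\{r,\,r/2,\,r/4,\,\alpha_q\}}(\tau_i/\bar\tau_\alpha)^{\alpha/r}\Big)\Big\}. \tag{3}$$

Then $4\le b_i\le T$. By (2) and the term $\alpha=r$, we also have $b_i\ge A\Lambda^4\tau_i\ge2\omega\tau_i$. Finally, take $\eta=50\Delta/(\epsilon T)$ and $\lambda=\epsilon/(25R^2)$.

For $i\in I_j$, define the fields that level $j$ observes:
$$G_{ij}(x)=\mathbb E_{P_i(x,\cdot)}[g\mid\theta\le a_j/\omega],\qquad G_j=\frac1n\sum_{i\in I_j}G_{ij}.$$
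Set $G_0=0$ and $\beta_0=0$. The set $I_1$ is empty, and $I_J$ contains every client.

### A.2 Useful Lemmas

**Lemma 5.** *If $b_i\ge2\omega\tau_i$ for all $i$, then $\|G_j-\frac1n\sum_{i\in I_j}\nabla f_i\|\le\beta_j$ everywhere. In the idealized process, given the history at the moment when $\nu$ is posted, $\widehat G_j(\nu)$ has mean $G_j(\nu)$ and variance at most*
$$CV_j+\frac C{s^2a_j^2}\sum_{i=1}^n\|\nabla f_i(\nu)\|^2.$$
*For the preliminary request, the variance is at most $CV_J$.*

*Proof.* For $i\in I_j$, put $v_i=\omega\tau_i/a_j\le1/2$. By Markov's inequality, a job is abandoned with probability at most $v_i^q\le1/2$. Since $g-\nabla f_i(x)$ is centered, the Cauchy–Schwarz inequality gives

$$\|G_{ij}(x)-\nabla f_i(x)\|=\frac{\|\mathbb E[(g-\nabla f_i(x))\mathbf 1\{\theta>a_j/\omega\}]\|}{\mathbf P(\theta\le a_j/\omega)}\le2\sigma v_i^{q/2}.$$

This proves the first claim. A result that is kept has variance at most $2\sigma^2$. The answers $Y_i$ are independent of each other and of the polls, and they satisfy

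$$\mathbb EY_i=G_{ij}(\nu),\qquad \operatorname{Var}Y_i\le C\sigma^2v_i,\qquad\|\mathbb EY_i\|^2\le2\|\nabla f_i(\nu)\|^2+C\sigma^2v_i.$$

The claim for the preliminary request follows.

In one round, two given clients are both missed with probability at most $(1-s/n)^2$. Hence the indicators $X_i$ have a common covariance $\gamma\le0$. Their variance is $v=p_j(1-p_j)$, and $|\gamma|\le v$. For fixed vectors $e_i$,

$$\operatorname{Var}\sum_iX_ie_i=(v-\gamma)\sum_i\|e_i\|^2+\gamma\Big\|\sum_ie_i\Big\|^2\le2v\sum_i\|e_i\|^2.$$

Conditioning on the polls therefore gives
$$\operatorname{Var}\widehat G_j(\nu)\le\frac1{n^2p_j}\sum_{i\in I_j}\operatorname{Var}Y_i+\frac{2(1/p_j-1)}{n^2}\sum_{i\in I_j}\|\mathbb EY_i\|^2.$$

With $u=sa_j/(4n)$ we have $p_j\ge(1-e^{-u})^2$, and so
$$\frac1{p_j}-1\le\frac{2e^u}{(e^u-1)^2}\le\frac2{u^2}=\frac{32n^2}{s^2a_j^2}.$$
Substitution completes the proof. ∎

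**Lemma 6.** *With the parameters of Section A.1, the real and idealized processes can be coupled so that they agree with probability at least $0.9$.*

*Proof.* Fix $i\in I_j$, and let $\theta_0=a_j/\omega\ge2\tau_i$. Let $Z$ be the work needed to obtain one result at a given point, including abandoned jobs. Put $u=\sqrt e\,\mathbf P(\theta>\theta_0)<5/6$. Sum over the number of abandoned jobs and use $e^{x/2}\le1+x$ on $[0,1]$. This gives

$$\mathbb Ee^{Z/(2\theta_0)}=\frac{\mathbb Ee^{(\theta\wedge\theta_0)/(2\theta_0)}-u}{1-u}\le1+\frac{6\tau_i}{\theta_0}.$$

A request needs at most $4\lceil\theta_0/\tau_i\rceil\le6\theta_0/\tau_i$ independent results. Its total work $Z'$ thus satisfies $\mathbb Ee^{Z'/(2\theta_0)}\le e^{36}$.

Between the first and last quarters, the request can receive $a_j/(2\Lambda)=100\Lambda\theta_0$ units of work. The answer is therefore late with probability at most $e^{36-50\Lambda}\le e^{-14\Lambda}$. There are at most $2\Lambda nT\le2\Lambda2^\Lambda$ pairs of a client and a request.

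Some client misses one of its two polls for some preliminary request with probability at most $4\Lambda ne^{-sT/(4n)}$. By (2), the sum of all these probabilities is below $0.1$. ∎

**Lemma 7.** *With the parameters of Section A.1, $D\le11h$ and $\mathcal E\le C\sigma^2/(A\Lambda^2M)$.*

*Proof.* Each sequence $(\tau_i/\bar\tau_\alpha)^{\alpha/r}$ has $r$-th power mean $1$. Minkowski's inequality gives $\bar b_r\le10h$, and (2) gives $\sqrt n/s\le h$.

For $i\in I_j$ we have $a_j\ge b_i$. The exponents $r-2$, $r-4$ and $r-1-q$ are nonpositive, so

$$a_j^{r-1}V_j\le\frac{\omega\sigma^2}{n^2}\sum_i\tau_ib_i^{r-2}+\frac{\omega\sigma^2}{s^2}\sum_i\tau_ib_i^{r-4},$$

$$a_j^{(r-1)/2}\beta_j\le\frac{2\sigma\omega^{q/2}}n\sum_i\tau_i^{q/2}b_i^{(r-1-q)/2}.$$

Let $\alpha$ be one of the exponents in (3), and let $e\le0$. Then $b_i^e\le T^e+h^e(\tau_i/\bar\tau_\alpha)^{e\alpha/r}$. If $u+e\alpha/r=\alpha$, it follows that
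$$\frac1n\sum_i\tau_i^ub_i^e\le\bar\tau_u^uT^e+\bar\tau_\alpha^uh^e.$$

Apply this with $(u,e,\alpha)$ equal to $(1,r-2,r/2)$, $(1,r-4,r/4)$ and $(q/2,(r-1-q)/2,\alpha_q)$. Since $M(h/T)^{r-1}\le B$, we obtain

$$\frac{M\mathcal E}{\sigma^2}\le\omega\Big(\frac{\bar\tau_1M}{nT}+\frac{\bar\tau_{r/2}B}{nh}+\frac{n\bar\tau_1M}{s^2T^3}+\frac{n\bar\tau_{r/4}B}{s^2h^3}\Big)+8M\Big(\frac{\omega\bar\tau_{q/2}}T\Big)^q+8B\Big(\frac{\omega\bar\tau_{\alpha_q}}h\Big)^q.$$

Note that $n\bar\tau_1M/s^2=(n/s)^2\bar\tau_1M/n\le\mathcal T_0^3$. By (2), the right-hand side is at most $20\omega/(A\Lambda^4)$. ∎

### A.3 Proof of Lemma 1

Put $H_j=G_j-G_{j-1}$ and $F_j=\frac1n\sum_{i:b_i=a_j}f_i$. Let $n_j$ be the number of terms in the last sum. By Lemma 5,

$$\|H_j-\nabla F_j\|\le\beta_j+\beta_{j-1}. \tag{4}$$

Write $\xi=\widehat G_J(y_0)-G_J(y_0)$ and $\xi^j_m=\widehat G_j(\nu^j_m)-G_j(\nu^j_m)$, with $\xi^J_1=0$. Since $\mu^J_1=[y_0]$ and $m_{j+1}(t)=\lceil m_j(t)/2\rceil$, regrouping the terms of $g_t$ gives

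$$g_t=\xi+\sum_{j=1}^J\Big(H_j\big(\mu^j_{m_j(t)}\big)+\xi^j_{m_j(t)}\Big). \tag{5}$$

**Non-convex case.** Every point in $\mu^j_{m_j(t)}$ or $\nu^j_{m_j(t)}$ lies within $10\eta a_j$ of $y_{t-1}$. The coefficients of the first combination sum to $1$, and those of the second sum to $0$. By (4) and Lemma 5,

$$\big\|H_j(\mu^j_{m_j(t)})-\nabla F_j(y_{t-1})\big\|\le CL\eta\frac{n_ja_j}n+3(\beta_j+\beta_{j-1}),$$

$$\mathbb E\big\|\xi^j_{m_j(t)}\big\|\le C\Big(\sqrt{V_j}+L\eta\frac{\sqrt n}s\Big),\qquad \mathbb E\|\xi\|\le C\sqrt{V_J}.$$

We have $\sum_jF_j=f$ and $\sum_jn_ja_j/n=\bar b_1$. Hence $\mathbb E\|g_t-\nabla f(y_{t-1})\|\le CJ(L\eta D+\sqrt{\mathcal E})$.

Smoothness and the inequality $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$ give
$$f(y_t)\le f(y_{t-1})-\eta\|\nabla f(y_{t-1})\|+2\eta\|g_t-\nabla f(y_{t-1})\|+L\eta^2/2.$$
Summing over $t$ proves (i).

**Convex case.** All iterates lie in the ball of radius $R$. Let $\phi$ be a function, possibly random, that is determined before the snapshot of block $m$ of level $j$ is drawn. Since the snapshot is uniform,

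$$\sum_{t:\,m_j(t)=m}\mathbb E\phi(y_t,z_t)=a_j\,\mathbb E\phi(y^j_m,z^j_m). \tag{6}$$

Put $W=w_ja_j=T/(2J)$ and $\mathsf d(x,y)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2$. For the analysis only, set $z^j_m=x_*$ when $m>T/a_j$. Define

$$\mathsf Y_j=\sum_{m=1}^{T/a_j}\mathbb E\,\mathsf d(y^j_m,y^j_{m-1}),\qquad\mathsf Z_j=\sum_{m\in\mathbb Z}\mathbb E\|z^j_m-z^j_{m-1}\|^2.$$

*Step 1: the averaging update.* Convexity and smoothness of each $f_i$ give
$$\langle\nabla f(y),y-x\rangle\ge f(y)-f(x)+\mathsf d(x,y)/(2L).$$
Also $\langle\nabla f(y_t),y_t-x_*\rangle\ge f(y_t)-f_*$, and the update gives $z_t-y_t=\sum_jw_j(y_t-y^j_{m_j(t)-1})$. Sum over $t$, apply (6), and telescope the function values at each level. Since $f\ge f_*$,

$$\sum_t\mathbb E\langle\nabla f(y_t),z_t-x_*\rangle\ge T(\mathbb Ef(\hat y)-f_*)-\frac T2(f(y_0)-f_*)+\frac W{2L}\sum_j\mathsf Y_j. \tag{7}$$

*Step 2: the proximal update.* Write $z^j=z^j_{m_j(t)-1}$. Optimality of $z_t$ gives
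$$\langle g_t,z_t-x_*\rangle\le\frac\lambda2\sum_jw_j\big(\|z^j-x_*\|^2-\|z_t-x_*\|^2-\|z_t-z^j\|^2\big).$$
Apply (6) and telescope. The final distance to $x_*$ is one of the terms of $\mathsf Z_j$, so

$$\sum_t\mathbb E\langle g_t,z_t-x_*\rangle\le\frac{\lambda TR^2}4-\frac{\lambda W}2\sum_j\mathsf Z_j. \tag{8}$$

*Step 3: cancellation of the bias.* By (5) and $\sum_jH_j=G_J$,

$$\nabla f(y_t)-g_t=\big[(\nabla f-G_J)(y_t)-\xi\big]+\sum_j\big[H_j(y_t)-H_j(\mu^j_{m_j(t)})-\xi^j_{m_j(t)}\big].$$

Take the inner product with $z_t-x_*$, sum over $t$, and take expectations. The first bracket contributes at most $2RT(\beta_J+C\sqrt{V_J})\le CRT\sqrt{\mathcal E}$.

Fix $j$, and put $d_m=H_j(y^j_m)-H_j(y^j_{m-2})$. This vanishes for $m\le0$, and
$$H_j(y^j_m)-H_j(\mu^j_m)=d_m-d_{m-2}.$$
By (6), level $j$ contributes

$$a_j\sum_{m=1}^{T/a_j}\mathbb E\langle d_m-d_{m-2}-\xi^j_m,\ z^j_m-x_*\rangle=a_j\sum_{m=1}^{T/a_j}\mathbb E\Big[\langle d_m,z^j_m-z^j_{m+2}\rangle-\langle\xi^j_m,z^j_m-z^j_{m-2}\rangle\Big].$$

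For $d_m$, this is summation by parts. For $\xi^j_m$, we used that it is centered given the history at the end of block $m-2$, which determines $z^j_{m-2}$.

We have $\sum_{m\in\mathbb Z}\mathbb E\|z^j_m-z^j_{m-2}\|^2\le4\mathsf Z_j$. By Young's inequality, the contribution of level $j$ is at most

$$\frac{\lambda W}2\mathsf Z_j+\frac{4a_j^2}{\lambda W}\sum_{m=1}^{T/a_j}\mathbb E\big(\|d_m\|^2+\|\xi^j_m\|^2\big). \tag{9}$$

*Step 4: second moments.* The Cauchy–Schwarz inequality gives $\|\nabla F_j(x)-\nabla F_j(y)\|^2\le(n_j/n)\,\mathsf d(x,y)$. Moreover, $a_j^2n_j/n\le\bar b_2^2$. With (4),

$$a_j^2\sum_m\mathbb E\|d_m\|^2\le C\bar b_2^2\,\mathsf Y_j+CTa_j(\beta_j^2+\beta_{j-1}^2)\le CD^2\mathsf Y_j+CT^2\mathcal E. \tag{10}$$

For $j<J$ and $m'=\lceil m/2\rceil$, write
$$\nu^j_m=\big([y^j_{m-2}]-[y^j_{m-4}]\big)+\big([y^j_{m-2}]-[y^{j+1}_{m'-2}]\big)-\big([y^{j+1}_{m'-2}]-[y^{j+1}_{m'-4}]\big).$$
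Summed over $m$, the expected values of $\mathsf d$ for the first and third pairs are at most $4\mathsf Y_j$ and $8\mathsf Y_{j+1}$. For the middle pair, shift $m$ by $2$ and apply (6) at both levels. Its sum is at most

$$\sum_{m=1}^{T/a_j}\mathbb E\,\mathsf d\big(y^j_m,y^{j+1}_{\lceil m/2\rceil-1}\big)=\frac1{a_j}\sum_t\mathbb E\,\mathsf d\big(y_t,y^{j+1}_{m_{j+1}(t)-1}\big)=2\mathsf Y_{j+1}.$$

Lemma 5 now gives

$$a_j^2\sum_m\mathbb E\|\xi^j_m\|^2\le C\frac n{s^2}(\mathsf Y_j+\mathsf Y_{j+1})+CT^2\mathcal E. \tag{11}$$

*Step 5: conclusion.* Combine (7)–(11). The terms $\mathsf Z_j$ cancel, leaving

$$T(\mathbb Ef(\hat y)-f_*)\le\frac T2(f(y_0)-f_*)+\frac{\lambda TR^2}4+CRT\sqrt{\mathcal E}+\frac{CJT^2\mathcal E}{\lambda W}+\Big(\frac{CD^2}{\lambda W}-\frac W{2L}\Big)\sum_j\mathsf Y_j.$$

The hypothesis on $\lambda$ makes the last coefficient nonpositive. Dividing by $T$ proves (ii). ∎

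### A.4 Lower bound on the start-up time

In Sections A.4–A.6, $T$ denotes the output time of an arbitrary algorithm. We number the clients so that $\tau_1\ge\dots\ge\tau_n$.

**Lemma 8.** $T^*\ge c\mathcal T_0$.

*Proof.* In dimension one, let $f_i(x)=\ell x^2/2-\varsigma\gamma e_ix$. Here $\varsigma=\pm1$ is unknown, and the weights $e_i\ge0$ have mean $1$. Under A4, take $\gamma=4\epsilon$ and $\ell=L$. Under A4′, take $\gamma=4\epsilon/R$ and $\ell=\gamma/R$.

These functions are admissible because $N\ge8$. In both cases $\sigma^2/\gamma^2=M/16$, and every $\epsilon$-solution has sign $\varsigma$. The two output laws of a successful algorithm are therefore at total variation distance at least $1/2$. We use three instances.

(a) Let $e_1=n$ and $e_i=0$ otherwise, with exact gradients and durations $\tau_i$. The server learns nothing about $\varsigma$ until it polls client 1 at a time at least $\tau_1$. Hence $T\ge\bar\tau_\infty$ and $Ts/n\ge1/2$.

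(b) Let $e_i=\tau_i/\bar\tau_1$, with Gaussian noise of variance $\sigma^2$ and durations $\tau_i$. Client $i$ observes at most $T/\tau_i$ independent variables $\mathcal N(-\varsigma\gamma e_i,\sigma^2)$. The Kullback–Leibler divergence between the two output laws is at most
$$\sum_i\frac T{\tau_i}\frac{2\gamma^2e_i^2}{\sigma^2}=\frac{32nT}{\bar\tau_1M}.$$
Pinsker's inequality gives $T\ge\bar\tau_1M/(64n)$.

(c) Let $e_i=(\tau_i/\bar\tau_{q/2})^{q/2}$ and $1/\pi_i=1+\sigma^2/(\gamma e_i)^2$. With probability $\pi_i$, a job returns $\ell x-\varsigma\gamma e_i/\pi_i$ and lasts $\tau_i\pi_i^{-1/q}/2$. Otherwise it returns $\ell x$ and lasts $\tau_i/2$. Then A2 holds, and $\mathbb E\theta^q\le2(\tau_i/2)^q\le\tau_i^q$. Only the long jobs depend on $\varsigma$, and each lasts at least $\bar\tau_{q/2}(M/16)^{1/q}/2$. Hence $T\ge\bar\tau_{q/2}M^{1/q}/32$. ∎

### A.5 Hard functions

Let $m\ge16$ be a multiple of $4$, and let $u_1,\dots,u_m\in\mathbb R^d$ be orthonormal. Given $\delta>0$, say that $x$ *misses* $u_l$ if $|\langle u_l,x\rangle|\le\delta\sqrt{1+\|x\|^2}$.

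**Lemma 9.** *In each of the two cases, there are $\delta>0$, depending only on $m$, and functions $\Phi_0,\dots,\Phi_m$ with the following properties.*

1. *$\Phi_0$ does not depend on the vectors $u_l$. For $l\ge1$, the link $\Phi_l$ depends only on $u_1,\dots,u_l$, and $\|\nabla\Phi_l\|\le C$. If $l\ge2$ and $x$ misses $u_{l-1}$ and $u_l$, then $\nabla\Phi_l(x)=0$.*
2. *The functions $\Phi_{\rm odd}=\Phi_0/2+\sum_{l\text{ odd}}\Phi_l$ and $\Phi_{\rm even}=\Phi_0/2+\sum_{l\ge2\text{ even}}\Phi_l$ are $C_1$-smooth, with $C_1$ universal. In the convex case they are convex.*
3. *Let $\Phi=\Phi_{\rm odd}+\Phi_{\rm even}$, and let $x$ miss $u_{m/4}$. In the non-convex case, $\Phi(0)-\inf\Phi\le Cm$ and $\|\nabla\Phi(x)\|\ge1/2$. In the convex case, the minimizer of $\Phi$ has squared norm at most $2m^3$, and $\Phi(x)-\min\Phi\ge m/10$.*

*Proof.* **Non-convex case.** We use the construction of [18, Lemmas 1–3]. It provides a bounded function $\Psi:\mathbb R^2\to\mathbb R$ with bounded first and second derivatives, such that $\nabla\Psi(a,b)=0$ when $|a|\le1/2$. With $v_0=1$, the function $F(v)=\sum_{l=1}^m\Psi(v_{l-1},v_l)$ satisfies $\|\nabla F\|\le23\sqrt m$. Moreover, if some $|v_l|<1$, then there is an index $j$ with $|v_j|<1$ and $|\partial_jF(v)|>1$.

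As in [18], put
$$R_0=230\sqrt m,\qquad S=\sqrt{1+\|x\|^2/R_0^2},\qquad \rho(x)=x/S,\qquad v_l=\langle u_l,\rho(x)\rangle.$$
Take $\Phi_l=\Psi(v_{l-1},v_l)$, $\Phi_0=\|x\|^2/10$ and $\delta=1/(2R_0)$. If $x$ misses $u_l$, then $|v_l|\le1/2$.

The Jacobian of $\rho$ is $(I-\rho\rho^\top/R_0^2)/S$. It has norm at most $1/S$ and is $(C/R_0)$-Lipschitz. As a function of $v$, each half of $F$ has gradient at most $C\sqrt m$ and Hessian at most $C$. Properties 1 and 2 follow. Boundedness of $\Psi$ gives $\Phi(0)-\inf\Phi\le Cm$.

Let $x$ miss $u_{m/4}$. If $\|x\|\ge R_0/2$, then $\|\nabla\Phi(x)\|\ge23\sqrt m\,(1-2/\sqrt5)>1/2$. Otherwise $S\le\sqrt5/2$, and the index $j$ above satisfies
$$|\langle u_j,\nabla\Phi(x)\rangle|\ge\frac{1-1/20}S-\frac S5>\frac12.$$

**Convex case.** Put $x_0=m$, $x_l=\langle u_l,x\rangle$, $\delta=1/(400m^2)$ and $\chi(x)=2\delta\sqrt{1+\|x\|^2}$. Define

$$\psi(v)=\max_{0\le a\le1}(av-a^2/2),\qquad\Phi_l=\psi(x_{l-1}-x_l-\chi),\qquad\Phi_0=m\chi+\frac{\|x\|^2}{2m^2}.$$

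The derivative $\psi'$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes on $(-\infty,0]$. This gives property 1.

The function
$$\Phi_l+\chi=\max_{0\le a\le1}\big[a(x_{l-1}-x_l)+(1-a)\chi-a^2/2\big]$$
is convex. Each half has $m/2$ links, so both halves are convex. In either half, the vector of arguments of $\psi$ has a Jacobian of norm at most $\sqrt2+2\delta\sqrt m\le2$. Also $\|\nabla^2\chi\|\le2\delta$. Property 2 follows.

At $\bar x=\sum_l(m-l)u_l$ we have $\Phi(\bar x)\le m/2+m/200+m/6<0.7m$. Since $\Phi(x)\ge\|x\|^2/(2m^2)$, the minimizer has squared norm at most $2m^3$.

If $x$ misses $u_{m/4}$, then $x_{m/4}\le\chi/2$. Use $\psi(v)\ge v-1/2$ for the first $m/4$ links and $\psi\ge0$ for the others. This gives
$$\Phi(x)\ge m-x_{m/4}-m/8+3m\chi/4\ge7m/8.\qquad∎$$

### A.6 Lower bound on the time per step

For $1\le k\le n/2$, put $\varphi=k/n$, $N_k=\varphi^{1/r}N$, $B_k=\varphi^{1+1/r}B$, and

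$$h_k=1+\frac n{s\sqrt k}+\tau_k+\frac{\tau_kB_k}k+\Big(\frac{n^2\tau_kB_k}{s^2k}\Big)^{1/3}+\tau_kB_k^{1/q}.$$

**Lemma 10.** *For every such $k$, $T^*\ge cN_kh_k$.*

*Proof.* Let $C_0$ be a large universal constant. Suppose first that $N_k\le C_0$. Then $N_kB_k\le C_0\varphi^2M$. Since $\varphi^{1/\alpha}\tau_k\le\bar\tau_\alpha$ for every $\alpha>0$,

$$\frac{N_k\tau_kB_k}k\le\frac{C_0\bar\tau_1M}n,\qquad N_k^3\frac{n^2\tau_kB_k}{s^2k}\le C_0^3\mathcal T_0^3,\qquad N_k\tau_kB_k^{1/q}\le C_0\bar\tau_{q/2}M^{1/q}.$$

The first three terms of $h_k$ sum to at most $2\mathcal T_0$. Hence $N_kh_k\le C\mathcal T_0$, and Lemma 8 applies. From now on, assume $N_k>C_0$.

*Step 1: the instance.* Draw $(u_1,\dots,u_m)$ uniformly among orthonormal families. The clients in $\mathcal A=\{1,\dots,k\}$ hold $(L\zeta^2/C_1)\Phi_{\rm odd}(x/\zeta)$. Those in $\mathcal B=\{k+1,\dots,2k\}$ hold the same rescaling of $\Phi_{\rm even}$. The others hold $0$. Thus $f(x)=(\varphi L\zeta^2/C_1)\Phi(x/\zeta)$.

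Take $\zeta=3C_1\epsilon/(\varphi L)$ in the non-convex case, and $\zeta^2=20C_1\epsilon/(\varphi Lm)$ in the convex case. By Lemma 9, A4 or A4′ holds whenever $m\le cN_k$. Let $m$ be the largest such multiple of $4$. For large $C_0$, we have $m\ge16$ and $m\asymp N_k$.

If $x/\zeta$ misses $u_{m/4}$, then $x$ is not an $\epsilon$-solution. The gradient of a rescaled link has norm at most $\gamma=CL\zeta$, and in both cases $\sigma^2/\gamma^2\ge cB_k$. Put $1/\pi=1+\sigma^2/\gamma^2$. We omit the rescaling from the notation below.

Let $\ell(x)$ be the largest $l$ such that $x$ does not miss $u_l$, or $0$ if there is none. Only the links $l\le\ell(x)+1$ contribute to a gradient at $x$.

Each job in $\mathcal A$ is independently *lucky* with probability $\pi$. It returns the client's gradient, except that the term of link $\ell(x)+1$, if present, is multiplied by $1/\pi$ for a lucky job and by $0$ otherwise. Jobs outside $\mathcal A$ return exact gradients. A lucky job of client $i$ lasts $\tau_i\pi^{-1/q}/2$, and every other job lasts $\tau_i/2$. Assumptions A1–A3 hold.

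*Step 2: what each party can know.* Give the server and every client a *rank*, initially $0$. At each poll, the server's rank rises to the largest rank among itself and the polled clients. These clients then take the server's rank.

A job of client $i$ is *committed* when it has received $\tau_i/4$ units of work. Its rank $\kappa$ is the client's rank at that moment. Its *exit rank* is $\kappa+1$ in two cases:

- $i\in\mathcal A$, $\kappa$ is even, and the job is lucky;
- $i\in\mathcal B$ and $\kappa$ is odd.

Otherwise the exit rank is $\kappa$. When a job finishes, the client's rank rises to the exit rank if that is larger. At most $Q=4nT/\tau_n$ jobs are committed by time $T$.

Consider a *modified process* in which a job of rank $\kappa$ computes $\ell(x)$ from $u_1,\dots,u_\kappa$ only, and sums only the links up to $\ell(x)+1$. Its result involves no vector $u_l$ beyond its exit rank.

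Fix $\kappa<m$. Run the modified process again, replacing every result of exit rank above $\kappa$ by $0$. This truncated process is a function of $u_1,\dots,u_\kappa$, the polls, the luck of the jobs and the algorithm's randomness. By induction over polls and completions, a party of rank at most $\kappa$ in the modified process has the same history and rank in the truncated one. So every point committed at rank $\kappa$, and the output if the server ends at rank $\kappa$, belongs to a list of at most $Q+1$ points determined by the truncated process.

Given that process and $u_1,\dots,u_\kappa$, each $u_l$ with $l>\kappa$ is uniform on the unit sphere of a space of dimension $d-\kappa$. By Chebyshev's inequality, a listed point fails to miss it with probability at most $1/(\delta^2(d-m))$. Choose $d$ so large that
$$\frac{m^2(Q+1)}{\delta^2(d-m)}\le0.1.$$
With probability at least $0.9$, every committed point and the output then miss all vectors beyond their ranks. On this event the real and modified processes coincide, and success requires the server to reach rank $m/4$.

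*Step 3: progress requires round trips.* We work in the modified process. A *trip* is a triple $(i,t,t')$ such that $i\in\mathcal A$ is polled at rounds $t<t'\le T$, and commits and finishes a lucky job within $[t,t']$. Let $Z$ be the largest number of trips whose intervals have disjoint interiors.

Suppose that the server reaches rank $m/4$. Let $t_\kappa$ be the first round at which its rank is at least $\kappa$. Fix an even $\kappa$ with $2\le\kappa<m/4$.

Before $t_{\kappa+1}$, the server sends only ranks at most $\kappa$. Clients outside $\mathcal A$ can at most raise an odd rank to the next even one, so their ranks stay at most $\kappa$. Hence rank $\kappa+1$ is delivered by a client of $\mathcal A$ that finished a lucky job of rank $\kappa$. Clients of $\mathcal A$ create only odd ranks, so this client received rank $\kappa$ from the server before committing the job.

Thus $[t_\kappa,t_{\kappa+1}]$ contains a trip. It follows that $Z\ge m/8-1\ge m/16$.

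*Step 4: counting trips.* Put $\tau=\tau_k/4$. After commitment, a job in $\mathcal A$ needs at least $\tau$ more units of work before its luck has any effect. We may draw its luck at that moment, independently of the past and of all polls. A lucky job needs at least $\tau\pi^{-1/q}$ units after commitment to finish. Therefore

$$Z\le\frac T{\max(1,\tau\pi^{-1/q})},\qquad\mathbb EZ\le\frac{\pi kT}\tau. \tag{12}$$

Next, fix any $u>0$. At most $T/u$ disjoint trips are longer than $u$. There are at most $kTu$ triples $(i,t,t')$ with $0<t'-t\le u$. For each of them, both polls occur with probability $(s/n)^2$. Given the polls, at most $u/\tau$ jobs of client $i$ are committed and have their luck drawn within $[t,t']$. Hence

$$\mathbb EZ\le\frac Tu+kTu\,\frac{s^2}{n^2}\min\Big(1,\frac{\pi u}\tau\Big).$$

The right-hand side is at most $2T/u$ for $u=n/(s\sqrt k)$, and also for $u=(n^2\tau/(s^2k\pi))^{1/3}$. Together with (12) and $1/\pi\ge\max(1,cB_k)$, this gives $\mathbb EZ\le CT/h_k$.

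If $T\le cmh_k$ with $c$ small, Markov's inequality gives $\mathbf P(Z\ge m/16)\le0.1$. The algorithm then succeeds with probability at most $0.2$ on average over $(u_l)$, and hence on some fixed instance. ∎

### A.7 Convergence result: proof of Theorem 2

**Upper bound.** Use the parameters of Section A.1, for which $J\le\Lambda$ and $T=A\Lambda Nh$.

In the non-convex case, $\sigma^2/M=\epsilon^2$. Lemmas 1 and 7 give, for large $A$,
$$\mathbb E\|\nabla f(\hat y)\|\le\frac\epsilon{50}+\frac{C\epsilon}A+\frac{C\epsilon}{\sqrt A}\le\frac\epsilon{20}.$$

In the convex case, $\sigma^2/M=\epsilon^2/R^2$ and $\lambda T^2=LA^2\Lambda^2h^2/25$. For large $A$, Lemma 1(ii) applies, and each run satisfies
$$\mathbb Ef(\hat y)-f_*\le\frac{f(y_0)-f_*}2+\frac\epsilon{50}.$$
Initially $f(0)-f_*\le LR^2/2=N^2\epsilon/2$, and $2^\Lambda\ge A^2N$. After $2\Lambda$ runs, the expected gap is at most $\epsilon/20$.

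In both cases, Markov's inequality and Lemma 6 give success probability at least $0.85$. The total time is at most $4\Lambda T=O(\Lambda^6\mathcal T)$.

**Lower bound.** Lemma 8 gives $\mathcal T_0$. Lemma 10 with $k=\lfloor n/2\rfloor$ gives $N(1+\sqrt n/s)$.

For $\alpha>0$, let $t_\alpha=\max_{k\le n/2}(k/n)^{1/\alpha}\tau_k$. Maximizing each of the last four terms of $N_kh_k$ over $k$ gives

$$T^*\ge cN\Big(t_r+\frac{t_{r/2}B}n+\Big(\frac{n\,t_{r/4}B}{s^2}\Big)^{1/3}+t_{\alpha_q}B^{1/q}\Big).$$

Moreover,
$$\bar\tau_\alpha^\alpha\le\frac3n\sum_{k\le n/2}\tau_k^\alpha\le3(1+\ln n)\,t_\alpha^\alpha.$$
The exponents $1/r$, $2/r$, $4/(3r)$ and $1/\alpha_q$ are all at most $3$. Replacing each $t_\alpha$ by $\bar\tau_\alpha$ therefore loses a factor of at most $C\log^3(2n)$.

**Independent or bounded durations.** In both situations $G_{ij}=\nabla f_i$. Lemmas 1, 5 and 7 then hold with $\beta_j=0$. The last terms of $\mathcal T_0$ and $\mathcal H$ were used only to bound $\beta_j$, so the upper bound holds without them.

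For the lower bound, omit instance (c) of Lemma 8. In Lemma 10, give every job of client $i$ the deterministic duration $\tau_i/2$. The first bound in (12) becomes $Z\le T/\max(1,\tau)$, and the rest of the proof gives all the remaining terms. ∎
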